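# Active Learning of Choice Models by Isolating Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a non-parametric choice model by offering assortments to consumers. Susan, Golrezaei, Emamjomeh-Zadeh, and Kempe proved that their algorithm AlgDAG recovers the directed acyclic graph (DAG) of frequent prefixes, using polynomially many queries when the frequent rankings are random. We give a short, self-contained proof of this theorem for the same algorithm, with a slightly better query bound. The proof reads each of the algorithm's estimates as the probability of a single event, and bounds the cost by one union bound over quadruples of rankings. It also shows that the algorithm's set cover step can be dropped. In the random model, the resulting algorithm learns all but the last logarithmically many levels of the DAG in polynomial time.

*Key words:* Non-parametric choice models, Active learning, Block–Marschak polynomials

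## 1. Introduction

A non-parametric choice model describes a market by a distribution over rankings of the items for sale (Farias et al. 2013). Such a model assumes little about consumers, but it is hard to estimate, because a purchase reveals only the buyer's favorite among the items on offer. An online platform can compensate by selecting each assortment in light of earlier purchases.

Susan et al. (2022) showed how to do so. They encode the model as a DAG whose nodes are the prefixes of the rankings, and their algorithm AlgDAG learns this DAG one level at a time. Their main theorem states that AlgDAG is accurate for arbitrary frequent rankings and efficient for random ones. Its proof expresses an edge probability as a choice probability minus the contributions of earlier edges, and then recovers these contributions through a set cover. This raises a question: *Can an edge be analyzed directly, without accounting for the edges that precede it?*

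### 1.1. Our Contributions

**A short proof of the guarantee for AlgDAG.** We prove the main theorem of Susan et al. (2022, Theorem 3) in full, as Theorem 1 below. The proof consists of Lemma 1 and Appendix A, and its only outside ingredient is Hoeffding's Inequality. We keep their algorithm and their induction over levels, and replace the three technical steps.

1. *Bias.* The original proof decomposes choice probabilities into edge probabilities, derives a recursion, and proves an inclusion-exclusion lemma for maximal covered families of prefixes. We use one identity instead: each estimate has as its mean the probability that the set of items preferred to $z$ lies between two given sets.
2. *Sampling error.* We apply Hoeffding's Inequality once to the whole estimate, so no errors need to be tracked for individual assortments.
3. *Cost.* The original proof counts permutations according to the positions of an item in two rankings. We only observe that each item selected by the algorithm eliminates a new ranking, and that three random rankings are unlikely to all begin inside the top of a fourth.

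The last step also improves the query bound, and closes two gaps in the original count of queries (Section 5.2).

**Learning without set covers.** Our proof makes no use of the greedy rule that AlgDAG applies to find small covers. In Section 6, we replace this rule by taking items in numerical order. This gives an even shorter route to the original bounds, and it stays efficient almost to the bottom of the DAG. Section 6 is not needed for Theorem 1.

## 2. Related Work

**Learning choice models from queries.** The closest work is Susan et al. (2022), to which the model, the algorithm, and the theorem are due. Their analysis also contains the estimate $\alpha^t$ for a single random ranking, which we use in Lemma 2. We know of no other proof of their theorem. Our comments refer to the arXiv version, which we have not compared with the journal version. Other work aims to approximate the choice probabilities, using exact oracles (Chierichetti et al. 2018), small assortments (Chierichetti et al. 2024), or Fourier analysis (Song et al. 2024).

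**Block–Marschak polynomials.** Alternating sums of choice probabilities go back to Block and Marschak (1960) and Falmagne (1978). Fiorini (2004) interpreted them as a flow on the lattice of subsets, and this flow consists of the edge probabilities of the DAG. Lemma 1 is the classical calculation restricted to a subset of the items, and we claim no novelty for it.

**Identification by few coordinates.** Distinguishing one member of a family by a few coordinates is the idea behind teaching sets (Goldman and Kearns 1995). Wigderson and Yehudayoff (2016) use a relaxed form of it to recover sparse distributions. We view the covers of AlgDAG in this way.

## 3. Model

### 3.1. Choice Model

The set of items is $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. A *type* is a ranking $\pi$ of $\mathcal N$, and $p$ is a distribution over types. In a *query*, the algorithm offers a set $S$ to a new consumer, whose type is drawn independently from $p$, and observes her favorite item in $S$. A query takes unit time once $S$ has been written down.

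Let $P_\pi(z)$ be the set of items that $\pi$ ranks ahead of $z$. An item $z\in S$ is chosen with probability
$$q_z(S)=\mathbb P_{\pi\sim p}\,[\,P_\pi(z)\cap S=\emptyset\,].$$

### 3.2. Frequent and Rare Types

There are $K$ candidate rankings $\sigma_1,\dots,\sigma_K$. After seeing them, an adversary declares some of them *frequent* and chooses $p$. Each frequent type must have probability at least $\kappa$, so there are at most $\min(K,1/\kappa)$ of them. All other types are *rare*, and their total probability must be at most $\rho$.

The candidates are arbitrary in the *$(\kappa,\rho)$-General Model*. They are independent and uniformly random in the *$(\kappa,\rho)$-Random Model*.

### 3.3. The DAG Representation

The *prefix* of size $j$ of a ranking is the set of its first $j$ items. Let $p(A)$ be the probability that $A$ is a prefix of a consumer's type. For $z\notin A$, let
$$e_{A\oplus z}=\mathbb P_{\pi\sim p}\,[\,P_\pi(z)=A\,].$$
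Classifying the types with prefix $A\neq\emptyset$ by the item of $A$ that they rank last gives
$$p(A)=\sum_{z\in A}e_{(A\setminus\{z\})\oplus z}.\tag{1}$$

The graph $G^F_j=(V^F_j,E^F_j)$ has as nodes the prefixes of frequent types of size at most $j$. The nodes of size $i$ form *level* $i$. For $|A|<j$, the graph has the edge $(A,A\cup\{z\})$, labeled $z$, if $P_\pi(z)=A$ for some frequent type $\pi$. We call such an edge *frequent*. The goal is to learn $G^F_{n_0}$ and its probabilities, for a given integer $n_0\ge 1$.

## 4. Intervals and Choice Probabilities

Offering $\mathcal N\setminus A$ tests whether $P_\pi(z)\subseteq A$. An alternating sum lets us also impose a lower bound on $P_\pi(z)$.

**Lemma 1 (Interval Probabilities).** *For $H\subseteq A$ and $z\notin A$,*
$$\sum_{B\subseteq H}(-1)^{|B|}\,q_z\big((\mathcal N\setminus A)\cup B\big)=\mathbb P_{\pi\sim p}\,[\,H\subseteq P_\pi(z)\subseteq A\,].$$

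*Proof.* Type $\pi$ chooses $z$ from $(\mathcal N\setminus A)\cup B$ exactly when $P_\pi(z)\subseteq A$ and $B\subseteq H\setminus P_\pi(z)$. The sum of $(-1)^{|B|}$ over all subsets $B$ of $H\setminus P_\pi(z)$ is $1$ if this set is empty, and $0$ otherwise. ∎

Suppose that no frequent type has $H\subseteq P_\pi(z)\subsetneq A$. Then $H$ *isolates* the edge: the probability in Lemma 1 differs from $e_{A\oplus z}$ only through rare types.

**Example 1.** Let $n=5$, $A=\{1,2,3\}$, and $z=4$. Suppose that the proper subsets of $A$ with a frequent outgoing edge labeled $4$ are $\{1\}$ and $\{2,3\}$. Neither contains $H=\{1,2\}$, and
$$q_4(\{4,5\})-q_4(\{1,4,5\})-q_4(\{2,4,5\})+q_4(\{1,2,4,5\})=e_{A\oplus4}+e_{\{1,2\}\oplus4}.$$
The last term is at most $\rho$.

## 5. Active Learning of the DAG

### 5.1. The Algorithm

We restate AlgDAG, with its subroutine AlgIE written out.

> **Algorithm 1 (AlgDAG; Susan et al. 2022).**
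>
> Set $\eta=\min(\epsilon/n_0,\kappa/4)$ and $\gamma=\delta/(Knn_0)$. Record the node $\emptyset$, with $\widehat p(\emptyset)=1$.
>
> In round $j=0,\dots,n_0-1$, run the following *test* for every recorded node $A$ of size $j$ and every $z\notin A$.
>
> 1. Call a set $A'\subsetneq A$ a *rival* if the edge $(A',A'\cup\{z\})$ has been recorded.
> 2. Start with $H=\emptyset$. While some rivals contain $H$, add to $H$ an item of $A$ that is missing from the largest number of these rivals. Let $h$ be the final size of $H$.
> 3. Let $m=\big\lceil 2^{2h-1}\big(\ln(1/\gamma)+(h+1)\ln2\big)/\eta^2\big\rceil$. For each $B\subseteq H$, offer $(\mathcal N\setminus A)\cup B$ to $m$ consumers, and let $\widehat q_B$ be the fraction who choose $z$. Set $\widehat e_{A\oplus z}=\sum_{B\subseteq H}(-1)^{|B|}\widehat q_B$.
> 4. If $\widehat e_{A\oplus z}\ge\kappa/2$, record the node $A\cup\{z\}$ and the edge $(A,A\cup\{z\})$.
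>
> Return the recorded graph $(\widehat V,\widehat E)$ and the estimates. For $A\ne\emptyset$, $\widehat p(A)$ is the sum of the estimates on the recorded edges into $A$.

Step 2 terminates because every rival misses an item of $A$. It is the greedy set cover step in different notation. The cover is $\{A\setminus\{x\}:x\in H\}$, and the original assortment $\mathcal N\setminus\bigcap_{x\in B}(A\setminus\{x\})$ equals $(\mathcal N\setminus A)\cup B$.

Our definitions of frequent edges and of rivals are those used in the analysis of Susan et al. Their pseudocode, read literally, admits a somewhat larger family of rivals. Appendix C shows that their theorem holds under that reading as well.

### 5.2. Guarantees for AlgDAG

The following theorem is proved in Appendix A.

**Theorem 1 (Guarantee for AlgDAG).** *Let $n_0=\alpha n$ for a constant $\alpha\in(0,1)$, and let $\rho<\kappa/4$, $\epsilon>0$, and $\delta\in(0,1)$.*

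*(a) In the $(\kappa,\rho)$-General Model, with probability at least $1-\delta$, we have $\widehat V=V^F_{n_0}$, $\widehat E=E^F_{n_0}$, and*
$$|\widehat p(A)-p(A)|\le\epsilon+n_0\rho\quad\text{for all }A\in V^F_{n_0},$$
$$|\widehat e_{A\oplus z}-e_{A\oplus z}|\le\epsilon/n_0+\rho\quad\text{for all }A\in V^F_{n_0-1}\text{ and }z\notin A.$$

*(b) Let $\nu=\log_\alpha(1/2)$. In the $(\kappa,\rho)$-Random Model, with probability at least $1-2\delta$, the conclusions of (a) hold, and the number of queries and the running time are*
$$O\!\left(\frac{K^{1+4\nu}\,n^{4}\,\log(nK/\delta)}{\delta^{\nu}\,\min(\epsilon,\kappa)^2}\right).$$

The bound stated by Susan et al. is
$$O\!\left(\frac{K^{1+4\nu}\,n^{4+2\nu}\,\log(nK/\delta)}{\delta^{2\nu}\,\min(\epsilon,\kappa)^2}\right),\tag{2}$$
which is larger by the factor $(n^2/\delta)^\nu$.

Our count differs from theirs in two respects. First, their derivation charges a test $m$ queries, whereas a test makes $2^hm$. With this factor restored, their argument gives (2) multiplied by $(K^2n/\delta)^\nu$. Second, they bound $h$ for tests in which $z$ directly follows $A$ in a frequent type, whereas the algorithm tests every $z\notin A$. Theorem 1 accounts for all queries of all tests.

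## 6. Implications of the Analysis

**Learning without set covers.** Define the *ordered variant* of Algorithm 1 by two changes. In Step 2, add the items of $A$ to $H$ in increasing order until no rival contains $H$. In Step 3, use $m=\lceil2^{h-1}\ln(2/\gamma)/\eta^2\rceil$. The following theorem is proved in Appendix B.

**Theorem 2 (Guarantee without Set Covers).** *Let $\rho<\kappa/4$, and let $n_0\le n$ be arbitrary. The ordered variant satisfies the conclusion of Theorem 1(a). Furthermore, let $t\ge1$ be an integer such that $t\ge n_0$ or $\binom{n-n_0+t}{t}\ge K^2n/\delta$. In the Random Model, with probability at least $1-2\delta$, the number of queries and the running time are*
$$O\!\left(\frac{4^t\,K\,n^4\log(nK/\delta)}{\min(\epsilon,\kappa)^2}\right).$$

Two choices of $t$ are of particular interest.

1. For $n_0=\alpha n$, take $t=\lceil\log_{1/\alpha}(K^2n/\delta)\rceil$. This is admissible, since $t<n_0$ implies $\binom{n-n_0+t}{t}\ge(1+\frac{n-n_0}{t})^t\ge\alpha^{-t}$. We obtain exactly the bound (2).
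2. If $t=\lceil\log_2(K^2n/\delta)\rceil$ is less than $n$, take $n_0=n-t$. This is admissible since $\binom{2t}{t}\ge2^t$, and it gives $4^t\le4K^4n^2/\delta^2$. Thus, all but the last $t$ levels are learned in polynomial time.

**Node probabilities.** Susan et al. ask whether the factor $n_0$ in the error term $n_0\rho$ can be avoided. For nodes before the last level, it suffices to sum over outgoing edges.

**Proposition 1 (Summing over Outgoing Edges).** *In the setting of Theorem 1(a), let $\widetilde p(A)$ be the sum of the estimates on the recorded edges out of $A$. With probability at least $1-\delta$, all $A\in V^F_{n_0-1}$ satisfy $|\widetilde p(A)-p(A)|\le\epsilon/\alpha+\rho$.*

## 7. Conclusion and Future Directions

AlgDAG is accurate because each test estimates the probability of an interval of sets that contains no rival. It is efficient in the Random Model because at most two rivals are large. Our arguments leave open whether polynomially many queries suffice for the last logarithmically many levels, or for adversarial frequent rankings.

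## Appendix A. Proof of Theorem 1

We use the inequality of Hoeffding (1963) in the following form. If $X$ is a sum of $M$ independent random variables, each confined to an interval of length $\ell$, then $\mathbb P[|X-\mathbb EX|>\eta]\le2\exp(-2\eta^2/(M\ell^2))$.

The Random Model enters only through the next lemma.

**Lemma 2.** *Let $t=\lceil\frac13\log_{1/\alpha}(K^4/\delta)\rceil$. Let $\mathcal E$ be the event that, for some distinct indices $a,b,c,d$, each of $\sigma_b,\sigma_c,\sigma_d$ has a prefix of size $t$ contained in the first $n_0$ items of $\sigma_a$. In the Random Model, $\mathbb P[\mathcal E]\le\delta$.*

*Proof.* The event is impossible if $t>n_0$. Otherwise, fix the indices and condition on $\sigma_a$. The three containments are independent, and each has probability $\prod_{i=0}^{t-1}\frac{n_0-i}{n-i}\le\alpha^t$. Hence $\mathbb P[\mathcal E]\le K^4\alpha^{3t}\le\delta$. ∎

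*Proof of Theorem 1.* Fix the frequent types and $p$. For a test $(A,z)$ with set $H$, write
$$\mu_{A,z}=\mathbb P_{\pi\sim p}\,[\,H\subseteq P_\pi(z)\subseteq A\,].$$

**Sampling error.** Given everything that precedes the test, $\widehat e_{A\oplus z}$ is a sum of $2^hm$ independent variables, each confined to an interval of length $1/m$. Its mean is $\mu_{A,z}$ by Lemma 1. Since $m\ge2^{h-1}\ln(2/\gamma)/\eta^2$, the inequality
$$|\widehat e_{A\oplus z}-\mu_{A,z}|\le\eta\tag{3}$$
fails with probability at most $2\exp(-2\eta^2m/2^h)\le\gamma$. So with probability at least $1-\delta$, no test among the first $Knn_0$ violates (3). We assume this from now on.

**The graph.** We show by induction that the recorded graph after $j$ rounds is $G^F_j$. This is clear for $j=0$, so suppose that it holds for some $j<n_0$. Each level of $G^F_j$ has at most $K$ nodes, so all tests of round $j$ are among the first $Knn_0$ and satisfy (3).

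In such a test, the rivals are exactly the sets $P_\pi(z)\subsetneq A$ with $\pi$ frequent. None of them contains $H$. Therefore $\mu_{A,z}$ counts all types with $P_\pi(z)=A$, and otherwise only rare types:
$$e_{A\oplus z}\le\mu_{A,z}\le e_{A\oplus z}+\rho.\tag{4}$$
If the tested edge is frequent, then $\widehat e_{A\oplus z}\ge\kappa-\eta>\kappa/2$. If it is not, then $\mu_{A,z}$ counts only rare types, so $\widehat e_{A\oplus z}\le\rho+\eta<\kappa/2$. Round $j$ thus records exactly the frequent edges out of level $j$ and their endpoints, which completes the induction.

**The probabilities.** By (3) and (4), every test has $|\widehat e_{A\oplus z}-e_{A\oplus z}|\le\epsilon/n_0+\rho$. For $A\neq\emptyset$, the value $\widehat p(A)$ arises from (1) by replacing the term of each frequent edge by its estimate and dropping the other terms, each of which is at most $\rho$. There are at most $n_0$ terms, so $|\widehat p(A)-p(A)|\le\epsilon+n_0\rho$. This proves (a).

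**The cost.** In the Random Model, assume in addition that $\mathcal E$ does not occur. Both assumptions hold together with probability at least $1-2\delta$. We claim that every test has $h\le t+2$.

Suppose that $h\ge t+3$. Each item added in Step 2 strictly reduces the number of rivals containing $H$. So at least three rivals contain the first $t$ items added, and these rivals have size at least $t$. They are the sets $P_\pi(z)\subsetneq A$ of three distinct frequent types, each of which therefore has its first $t$ items in $A$. The set $A$ is itself a prefix of a frequent type $\pi_0$. This type differs from the other three, because $P_{\pi_0}(z)\supseteq A$. As $|A|<n_0$, these four types witness $\mathcal E$, a contradiction.

We have $8^t\le8(K^4/\delta)^\nu$, $1/\eta\le4n/\min(\epsilon,\kappa)$, and $t+\ln(2/\gamma)=O(\log(nK/\delta))$. The number of queries in one test is therefore
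$$2^hm=O\!\left(\frac{8^t\,(t+\ln(2/\gamma))}{\eta^2}\right)=O\!\left(\frac{K^{4\nu}\,n^2\log(nK/\delta)}{\delta^\nu\min(\epsilon,\kappa)^2}\right).$$
The last expression also bounds the remaining work of a test. Writing down the assortments takes time $O(2^hn)$. There are at most $1/\kappa$ edges with any one label and at most $1/\kappa$ nodes on any one level, so Steps 1, 2, and 4 take time $O(n^2/\kappa)$. Multiplying by the number of tests, which is at most $Kn^2$, proves (b). ∎

## Appendix B. Proofs for Section 6

### B.1. Proof of Theorem 2

The proof of Theorem 1(a) used only that no rival contains $H\subseteq A$, and that $m\ge2^{h-1}\ln(2/\gamma)/\eta^2$. It thus applies to the ordered variant, for any $n_0$. Assume again that (3) holds in all tests.

It remains to show that $h\le t$ in all tests, except on a further event of probability at most $\delta$. This is trivial if $t\ge n_0$. Otherwise, suppose that a test $(A,z)$ has $h>t$, where $A$ is a prefix of $\sigma_a$. Then some rival $P_{\sigma_b}(z)\subsetneq A$, with $b\ne a$, contains the $t$ smallest items of $A$. Hence $\sigma_b$ ranks these $t$ items ahead of all of $\mathcal N\setminus A$.

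For fixed $a\neq b$ and $j=|A|<n_0$, this last event has probability
$$\binom{n-j+t}{t}^{-1}\le\frac{\delta}{K^2n},$$
because $\sigma_b$ is uniform and independent of $\sigma_a$. A union bound over $a,b,j$ proves the claim.

Each test now makes $2^hm=O(4^t\ln(2/\gamma)/\eta^2)$ queries, and the count concludes as in Appendix A. ∎

### B.2. Proof of Proposition 1

Assume (3) in all tests, as in Appendix A. Let $f$ be the total probability of the frequent types with prefix $A$, so that $p(A)\in[f,f+\rho]$.

The condition $P_\pi(z)\subseteq A$ says that $z$ is the favorite item of $\pi$ outside $A$. The events measured by $\mu_{A,z}$ are therefore disjoint for different $z$. Over the recorded edges out of $A$, the frequent types in these events are exactly those with prefix $A$. So the sum of the corresponding $\mu_{A,z}$ also lies in $[f,f+\rho]$. By (3), this sum differs from $\widetilde p(A)$ by at most $n\eta\le\epsilon/\alpha$. ∎

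## Appendix C. A Remark on the Original Pseudocode

The pseudocode of Susan et al. treats $A'\subsetneq A$ as a rival whenever $A'$ and $A'\cup\{z\}$ are both recorded nodes. Their analysis identifies this family with the one in Algorithm 1, but it can be larger. For completeness, we check that their theorem also holds for the larger family. Part (a) is unaffected, since the final $H$ is still contained in none of our rivals.

For the cost, let $r=\lceil\log_{1/\alpha}(2K^2n^2/\delta)\rceil$ and $s=\lceil\frac14\log_{1/\alpha}(2K^5n^2/\delta)\rceil$. Consider the at most $Kn^2$ triples $(a,A,z)$ in which $A$ is a prefix of $\sigma_a$ with $|A|<n_0$, and $z\notin A$. By the calculation in Lemma 2, except with probability $Kn^2(K\alpha^r+K^4\alpha^{4s})\le\delta$, the following holds for every triple: no other candidate has a prefix of size $r$ inside $A\cup\{z\}$, and at most three have one of size $s$.

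For each rival $A'$, the set $A'\cup\{z\}$ is a prefix of a frequent type other than $\sigma_a$. Rivals that come from the same type form a chain under inclusion. Hence, once $|H|=s$, the rivals containing $H$ form at most three chains of at most $r$ sets each. Some item of $A$ is missing from a whole chain, so each further greedy step eliminates at least a third of these rivals. It follows that $h\le s+1+\log_{3/2}(3r)$, and
$$8^h=O\big((K^5n^2/\delta)^{3\nu/4}\,r^6\big)=O\big(K^{4\nu}n^{2\nu}/\delta^{2\nu}\big).$$
There are $O(n/\kappa)$ nodes. If they are stored in a trie, Steps 1, 2, and 4 take time $O((h+1)n^2/\kappa)$. The count in Appendix A now gives the bound (2).
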